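\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{sublemma}[theorem]{Sublemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vp}{\varphi}
\newcommand{\D}{\Diamond}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\fail}{\mathsf{fail}}

\begin{document}

\title{Undecidable modal calculi whose finite-variable fragments are all
  decidable in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Rybakov and Shkatov have asked what separates the propositional modal
  logics with tractable finite-variable fragments, such as {\bf S5}, from
  the others. We show that every recursively enumerable Turing degree
  contains a finitely axiomatizable, Kripke complete normal modal logic
  each of whose finite-variable fragments is decidable in polynomial time,
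  with an exponent depending on the number of variables. More generally,
  for every uniformly recursively enumerable sequence $S_0, S_1, \ldots$ of
  sets of numbers written in unary, we construct a finitely axiomatizable
  logic whose $n$-variable fragment is, for every $n$, polynomial-time
  Turing equivalent to the disjoint union of $S_0, \ldots, S_n$. It follows
  that having only tractable finite-variable fragments is a
  $\Pi^0_4$-complete property of modal calculi.
\end{abstract}

\noindent\textsc{Keywords:} propositional modal logic, finite-variable
fragments, computational complexity, undecidability, finite
axiomatizability

\section{Introduction}

Bounding the number of variables makes some modal logics easy and leaves
others as hard as they were. Every finite-variable fragment of {\bf S5},
and of any other extension of {\bf K5}, is decidable in polynomial time,
since these logics are locally tabular~\cite{NT85}. On the other hand, a
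single variable suffices for the PSPACE-hardness of most familiar
logics~\cite{Halpern95,CR03}, and Rybakov and Shkatov~\cite{RS19} have
shown this for every logic between {\bf K} and {\bf KTB}. They end by
asking where the borderline between the two kinds of behaviour lies. They
also observe that, in the known cases, fragments that are simpler than
their logic are decidable in polynomial time.

Individual infinite fragments can be tractable, an example being the
variable-free fragment of {\bf GL} (see~\cite{KR25}). But in the published
examples known to us where \emph{all} the fragments are tractable, the
reason is local tabularity, and a finitely axiomatizable locally tabular
logic is decidable. Undecidable calculi have long been known~\cite{Isard77},
\cite[Chapter~16]{CZ97}, but the usual constructions make some
finite-variable fragment undecidable as well. The closest results we know
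of come from universal algebra: there are finitely based varieties whose
equational theory is undecidable, although the equations in any fixed
number of variables are decidable~\cite{Wells04} (see also~\cite{MNS93}).
Those varieties do not consist of modal algebras, and the results concern
decidability rather than polynomial time.

In this paper, we construct finitely axiomatizable normal modal logics, of
any recursively enumerable (r.e.) degree, all of whose finite-variable
fragments are in P. This is a special case of Theorem~\ref{thm:main}, which
prescribes the polynomial-time Turing degree of every fragment by means of
r.e.\ sets of numbers in unary. We also obtain fragments that are strictly
simpler than their logic without being in P, and we show that the
borderline in question is $\Pi^0_4$-complete. Throughout, formulas are
strings, so that repeated subformulas are counted repeatedly, and the
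exponents of the polynomials depend on the number of variables.

The construction rests on two ideas. First, in our frames a formula of
length $s$ in a fixed number of variables distinguishes only $O(\log s)$
kinds of worlds. Second, the axioms run a machine that keeps checking that
the frame has many different dead ends, and $n$ variables supply only $2^n$
of them. We borrow the standard device of marking worlds by variable-free
formulas (see~\cite{CR03,CZ97}). Taming the arbitrary configurations of a
machine by repeated restarts is also an old idea (cf.~\cite{Hooper66}).

Section~\ref{sec:prelim} fixes the notation and describes the machines.
Section~\ref{sec:frames} defines the frames and axiomatizes their logic.
Section~\ref{sec:complexity} determines the complexity of its fragments,
and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Formulas are built from $p_1, p_2, \ldots$ using $\bot$, $\to$, and $\D$,
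and $|\vp|$ is the length of $\vp$. A \emph{logic} is a normal modal logic
in this language. An $n$-variable formula has its variables among
$p_1, \ldots, p_n$, and $L(n)$ is the set of $n$-variable formulas in $L$.
A formula $\vp$ is $L$-consistent if $\neg\vp \notin L$. We say that $u$
\emph{sees} $v$ if $v$ is accessible from $u$.

Call a set of worlds \emph{definable} if it is the truth set of an
$n$-variable formula. In a generated submodel of the $n$-variable canonical
model of $L$, the axioms of $L$ hold when their variables range over
definable sets. We use the following standard properties of such a
model~\cite{CZ97}.
\begin{itemize}
\item[(C1)] Distinct worlds are separated by a definable set.
\item[(C2)] If $u$ does not see $v$, then $v$ lies in a definable set no
  world of which is seen by $u$.
\item[(C3)] If $u$ and $v$ see no common world of a definable set $X$, then
  some definable $W \subseteq X$ contains all the worlds of $X$ seen by $u$
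  and none seen by $v$.
\end{itemize}

Fix a uniformly r.e.\ sequence $S_0, S_1, \ldots$ of sets of natural
numbers, and put
$$
U_n = \{ 1^j 0 1^k : j \leqslant n,\ k \in S_j \}, \qquad
U = \textstyle\bigcup_n U_n .
$$

A \emph{queue machine} has a finite set $\Gamma$ of labels, including a
label $\fail$ and some labels called \emph{markers}, and a function
$\delta \colon \Gamma^2 \to \Gamma$. Every pair of labels is either a
\emph{move} or a \emph{stay}, and some pairs are also \emph{tests}. A
\emph{configuration} is a non-empty word of pairs (label, datum), where the
data are finite sets linearly ordered by inclusion. Suppose that its last
letter is $(a,d)$ and its first letter is $(b,e)$. If $(a,b)$ is a test and
$e \subseteq d$, the machine halts. Otherwise, it appends
$(\delta(a,b), e)$ and, if $(a,b)$ is a move, deletes the first letter. The
machine \emph{fails} if the label $\fail$ ever appears.

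\begin{lemma}
  \label{lem:machine}
  From an index of $S_0, S_1, \ldots$, one can compute a queue machine with
  the following properties.
  \begin{itemize}
  \item[\rm (a)] If $(a,b)$ is a stay, then $b$ is a marker, and
    $(\delta(a,b), b)$ is a move and not a test. Until the machine fails,
    the number of markers does not change.
  \item[\rm (b)] Given $j$ and $k$, one can write down a configuration of
    length $2^j + O(\log (k+2))$ from which the machine fails if, and only
    if, $k \in S_j$. It has one marker, and its data are subsets of any
    prescribed $2^j$-element set.
  \item[\rm (c)] Fix $n$. Consider configurations of length $\ell$, with at
    most one marker, whose data are subsets of a $2^n$-element set. Whether
    the machine fails from such a configuration is decidable in time
    $2^{O(\ell)}$ with the oracle $U_n$.
  \end{itemize}
\end{lemma}

\begin{proof}
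  Let a label consist of a tape symbol and the state reached after writing
  it. We can then program a Turing machine whose head goes round a circular
  tape in one direction, with each datum staying on its square. Such
  machines simulate ordinary ones in the same space (cf.~\cite{NW09}). One
  tape symbol serves as the marker, and the others have an input track and
  a work track. Let $M$ be an ordinary machine that accepts
  ${\triangleright}{\uparrow}^m x$ exactly when $m = 2^j$ and $x$ is the
  binary numeral of a member of $S_j$.

  Our machine has two modes. In \emph{simulation mode}, it runs $M$ on the
  work track, leaving the input track and the marker unchanged, and writes
  $\fail$ if $M$ accepts. If $M$ runs out of space, the machine proceeds to
  the marker and, on rewriting it, enters \emph{restart mode}; there is no
  other transition into this mode. It then makes one round. It checks that
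  the input track is of the form ${\triangleright}{\uparrow}^m x$ followed
  by blanks, reads every $\uparrow$ by means of a test, and resets the work
  track to the initial configuration of $M$. On reaching the marker, it
  inserts a blank square by a stay, rewrites the marker, and returns to
  simulation mode. If the format is wrong, it copies the tape forever.
  There are no other tests or stays. This gives (a).

  For (b), take ${\triangleright}{\uparrow}^{2^j} x$, where $x$ is the
  numeral of $k$, followed by a marker that starts a restart. Let the data
  begin with $\emptyset$, gain one element at each $\uparrow$, and remain
  constant afterwards.

  For (c), run the machine until it halts, fails, repeats a configuration,
  or makes its second stay. The length is at most $\ell+2$ meanwhile, so
  this takes time $2^{O(\ell)}$. A second stay ends a complete round in
  restart mode. Thus the input track holds a word
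  ${\triangleright}{\uparrow}^m x$ with $|x| \leqslant \ell$, and the data
  strictly increase $m$ times in a row, whence $m \leqslant 2^n$. All later
  restarts succeed too, so the machine fails if, and only if, $M$ accepts
  this word. That is settled by at most one query to $U_n$, of length
  $2^{O(\ell)}$.
\end{proof}

From now on, we fix such a machine.

\section{Line frames and their logic}
\label{sec:frames}

We use \emph{kinds} $O, C, Y, T, H, A$, and one further kind for every
label in $\Gamma$; number them $1, \ldots, r$. A world is \emph{low} if it
satisfies $\Box^{r+1}\bot$, and \emph{high} otherwise. A high world has the
$j$th kind if it sees a world satisfying $\D^j\top \wedge \Box^{j+1}\bot$.
Thus kinds are defined by variable-free formulas, and we identify them with
sets of high worlds. Put $X = O \cup C$. Worlds of kind $A$ or of a kind in
$\Gamma$ are \emph{records}. The \emph{datum} $d(y)$ of $y \in Y$ is the
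set of dead ends that it sees. For high worlds $u$ and $v$, we say that $u$
\emph{misses} $v$ if $u$ does not see $v$.

A \emph{line frame} is a frame, together with a linear order $<$ on
$X \cup Y \cup T$, that satisfies the following conditions.
\begin{itemize}
\item[(F1)] Every high world has exactly one kind, and $H \ne \emptyset$. A
  world $y \in Y$ sees $x \in X$ if, and only if, $x < y$. A world
  $w \in T$ sees $x \in X$ if, and only if, $w < x$. Apart from this, only
  worlds of $Y$ are missed: a world of $X \cup T$ may miss one of them, a
  record may miss up to two, and no other world misses any.

\item[(F2)] Call $y \in Y$ a \emph{cell} if it is missed by a world of
  $X \cup T$. A cell $y$ is missed by exactly one $y^- \in O$ and exactly
  one $y^+ \in C$, its \emph{brackets}. We have $y^- < y < y^+$, and no
  other world of $Y$ lies between the brackets. Every $w \in T$ missing $y$
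  lies between $y^-$ and $y$. If a record misses two worlds, both are
  cells.

\item[(F3)] The data are linearly ordered by inclusion.

\item[(F4)] If a record of kind $a \in \Gamma$ misses cells $c < c'$, we
  say that $c'$ \emph{follows} $c$ and \emph{has label} $a$. In this case,
  no world of $Y$ lies between $c$ and $c'$. A cell has at most one label,
  and none has the label $\fail$.

  If a record of kind $A$ misses cells $c < t$, we call $(c,t)$ an
  \emph{arc} with source $c$ and target $t$. In this case, at most one cell
  $u$ with $c < u \leqslant t$ is labelled by a marker. If $(c,t)$ and
  $(c_1,t_1)$ are arcs and $t \leqslant t_1$, then $c \leqslant c_1$.

\item[(F5)] Call a cell $t$ \emph{active} if it is missed by some $w \in T$
  such that no world of $X$ lies between $w$ and $t$. Suppose that $t$ is
  active and has label $a$, that $(c,t)$ is an arc, that $c'$ follows $c$
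  and has label $b$, and that $d(c') \not\subseteq d(t)$ if $(a,b)$ is a
  test. Then some active cell $t'$ follows $t$, and:
  \begin{itemize}
  \item $t'$ has label $\delta(a,b)$ and datum $d(c')$;
  \item $(c',t')$ is an arc if $(a,b)$ is a move, and $(c,t')$ is an arc if
    it is a stay;
  \item the only worlds of $X$ between $t$ and $t'$ are $t^+$ and
    $(t')^-$;
  \item $t'$ is missed by a record of every kind in $\Gamma$.
  \end{itemize}
\end{itemize}

Suppose that $(c_0,c_\ell)$ is an arc, $c_\ell$ is active, and $c_i$
follows $c_{i-1}$ for $1 \leqslant i \leqslant \ell$. Then the labels and
data of $c_1, \ldots, c_\ell$ form a configuration. By (F5) and induction,
the frame contains the whole run from this configuration. By (F4), that run
does not fail.

We now turn these conditions into axioms. Let $h = \D^{r+1}\top$,
$\Box_h\psi = \Box(h \to \psi)$, and $\forall\psi = \Box_h\Box_h\psi$. We
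begin with the Sahlqvist axioms
$$
h \to (\Box_h p \to p), \qquad h \to (\forall p \to \forall\forall p),
\qquad h \to (p \to \forall\neg\forall\neg p).
$$
They ensure that $\forall$ ranges over all the high worlds of any submodel
of a canonical model that is generated by a high world. At the high worlds
of a line frame, $\forall$ has the same meaning, since a world of $H$ sees,
and is seen by, all of them. Hence any Boolean combination $\sigma$ of
inclusions between modally defined sets of high worlds can be imposed by an
axiom $h \to \sigma$. Its variables are universally quantified.

Write $Q^\perp$ for $h \wedge \Box\neg Q$, the set of high worlds that miss
every world of $Q$. Three devices will be used. First, ``$Q$ has at most
one element'' can be asserted by saying that $Q \subseteq P$ or
$Q \cap P = \emptyset$, for a fresh variable $P$. Second, ``for every cell
$y$'' is rendered by the premise that $\emptyset \ne y \subseteq Y$ and
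$y^\perp \cap O \ne \emptyset$; we identify a world with its singleton.
Third, for cells $y$ and $z$, we write $y^- = y^\perp \cap O$ and
$y^+ = y^\perp \cap C$. We render $y < z$ by ``$y$ misses $z^-$'', and ``no
world of $Y$ lies between $y$ and $z$'' by
$Y \cap \D y^+ \subseteq \D z^-$. The remaining axioms are as follows.

\begin{itemize}
\item[(A1)] Every high world has exactly one kind, and $H \ne \emptyset$.
  If (F1) does not allow one kind to miss another, then no world of the
  first lies in $Q^\perp$ for a non-empty subset $Q$ of the second. If
  $Q_1, Q_2, Q_3 \subseteq Y$ are disjoint, then
  $(Q_1 \cup Q_2)^\perp$ does not meet $X \cup T$ when $Q_1, Q_2$ are
  non-empty, and $(Q_1 \cup Q_2 \cup Q_3)^\perp = \emptyset$ when all three
  are.

\item[(A2)] For $Q, Q' \subseteq X$, the sets $Y \cap \D Q$ and
  $Y \cap \D Q'$ are comparable under inclusion, and so are $T \cap \D Q$
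  and $T \cap \D Q'$. For sets $Q, Q'$ of dead ends, $Y \cap \D Q$ and
  $Y \cap \D Q'$ are comparable.

\item[(A3)] Let $\emptyset \ne Q \subseteq Y$. If $Q^\perp$ meets
  $X \cup T$, or meets $P^\perp$ for a non-empty
  $P \subseteq Y \setminus Q$, then $Q^\perp$ meets $O$. For every cell
  $y$, the sets $y^-$ and $y^+$ are singletons, and
  $(Y \cap \D y^-) \setminus \D y^+ = y$.

\item[(A4)] Let $y$ be a cell, $v \in \{y^-, y^+\}$, and
  $\emptyset \ne Q \subseteq X$. Then $T \cap y^\perp$ does not meet
  $\D y^-$. Either $y \subseteq \D Q$ or
  $T \cap y^\perp \subseteq \D Q$. Either $Y \cap \D v \subseteq \D Q$ or
  $T \cap \D v \subseteq \D Q$.

\item[(A5)] Condition (F4), which is a finite conjunction of universal
  statements about cells. For example, a record of kind $a$ misses $c$ and
  $c'$ when $a \cap (c \cup c')^\perp \ne \emptyset$.

\item[(A6)] For a cell $t$ and $W \subseteq X$, let $\mathrm{act}(t,W)$ say
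  that $t \subseteq W^\perp$ and
  $T \cap t^\perp \cap (X \setminus W)^\perp \ne \emptyset$. Assume
  $\mathrm{act}(t,W)$ and the premises of (F5) on labels and arcs. If
  $(a,b)$ is a test, assume also that $c'$, but not $t$, sees a dead end in
  $P$. Then
  $$
  t' = \bigl(Y \cap \D(W \cap O)\bigr) \setminus
  \D\bigl((W \cap C) \setminus t^+\bigr)
  $$
  is a cell, $\mathrm{act}(t', W \setminus (t^+ \cup (t')^-))$ holds, the
  records required by (F5) exist, and $t'$ sees a dead end in $Q$ exactly
  when $c'$ does.
\end{itemize}

Let $L$ be the logic given by these finitely many axioms.

Let $\mathfrak{D}_n$ be the finite model having one world for each
bisimulation type of a low world in an $n$-variable model. Its dead ends
correspond to the $2^n$ valuations of $p_1, \ldots, p_n$. An
\emph{$n$-model} is a model for $p_1, \ldots, p_n$, based on a line frame,
whose low part is $\mathfrak{D}_n$. A \emph{premodel} is defined in the
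same way, but without (F5).

\begin{lemma}
  \label{lem:complete}
  Line frames validate $L$, and every $L$-consistent $n$-variable formula
  is satisfied in an $n$-model.
\end{lemma}

\begin{proof}
  In a line frame, (A1)--(A3) and (A5) follow directly from (F1)--(F4). For
  (A4), choose $x \in Q$ and compare it with $y$ and with $v$. For (A6),
  note that $\mathrm{act}(t,W)$ holds exactly when $t$ is active and
  $W = \{x \in X : x > t\}$. Let $t'$ be given by (F5). Then
  $Y \cap \D(W \cap O) = \{y : y \geqslant t'\}$ and
  $Y \cap \D((W \cap C) \setminus t^+) = \{y : y > t'\}$, so the term in
  (A6) defines $t'$. The other conclusions follow from (F5).

  Now let $\vp$ be $L$-consistent. If $\vp$ is satisfied in
  $\mathfrak{D}_n$, add to $\mathfrak{D}_n$ a single reflexive world of
  kind $H$. Otherwise, $\vp$ is true at a high world of the $n$-variable
  canonical model; let $\M$ be the submodel it generates. By (C1), the low
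  part of $\M$ is a generated submodel of $\mathfrak{D}_n$, and we add the
  rest of $\mathfrak{D}_n$ to it.

  By (C1), (C2), and (A1), the restrictions of (F1) on which worlds may be
  missed hold in $\M$, and every missed world of $Y$ is a definable
  singleton. So, by (A3), the axioms about cells apply to all the cells of
  $\M$, and a record that misses two worlds misses two cells.

  For $u \in Y \cup T$, let $N(u)$ be the set of worlds of $X$ seen by $u$.
  By (A2) and (C2), the sets $N(y)$, for $y \in Y$, form a chain. So do the
  sets $N(w)$, for $w \in T$, and so do the data. Order $Y$ by increasing
  $N(y)$ and $T$ by decreasing $N(w)$, breaking ties arbitrarily. Put
  $y < w$ if $N(y) \cup N(w) \ne X$, and $w < y$ otherwise. The first
  condition persists when $y$ decreases or $w$ increases, so we obtain a
  linear order on $Y \cup T$.

  We now replace every $x \in X$ by one or more copies, each placed
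  immediately after an initial segment of $Y \cup T$. Copies in the same
  place are ordered arbitrarily. A copy has the valuation of $x$ and sees
  what $x$ sees. It is seen by the worlds of $Y$ after it, the worlds of
  $T$ before it, and all the high worlds of other kinds.
  \begin{itemize}
  \item If $x$ is not a bracket, place a copy after every initial segment
    that contains all the worlds of $Y$ missing $x$ and no world of $T$
    missing $x$. Such segments exist, because $y < w$ whenever both $y$ and
    $w$ miss $x$. The least of them contains no world of $Y$ seeing $x$,
    and the greatest contains every world of $T$ seeing $x$.
  \item If $x$ is a bracket, then, by (A4) and (C2), every world of $T$
    seeing $x$ precedes every world of $Y$ seeing $x$. Hence the worlds of
    $Y$ missing $x$, together with the worlds of $T$ seeing $x$, form an
    initial segment. Place the only copy there.
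  \end{itemize}
  In both cases, a world sees some copy of $x$ if, and only if, it saw $x$.
  So the new model maps p-morphically onto $\M$ and satisfies $\vp$.
  Conditions (F1), (F3), and (F4) hold by construction and (A5). Condition
  (F2) follows from (A3) and the first two parts of (A4).

  It remains to check (F5). Let $w \in T$ miss $t$. By the placement of the
  copies, a copy lies between $w$ and $t$ if, and only if,
  $N(w) \cap N(t) \ne \emptyset$. So, if $w$ makes $t$ active, (C3) gives a
  definable $W \supseteq N(w)$ with $\mathrm{act}(t,W)$ in $\M$. For a
  test, (C2) supplies the set $P$. Then (A6) gives an active cell $t'$ with
  the required records and, by (C2), the required datum. If a copy of $x$
  lies between $t$ and $t'$, then both $w$ and $t'$ see $x$. Thus
  $x \in W$, and $t'$ misses all of $W$ except $t^+$ and $(t')^-$.
\end{proof}

\section{Complexity of finite-variable fragments}
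\label{sec:complexity}

We start with the lower bound.

\begin{lemma}
  \label{lem:lower}
  From $j$ and $k$, one can compute a $j$-variable formula $\vp_{j,k}$ such
  that $\neg\vp_{j,k} \in L$ if, and only if, $k \in S_j$. For fixed $j$,
  this takes time polynomial in $k$.
\end{lemma}

\begin{proof}
  Let $(b_1,d_1) \ldots (b_\ell,d_\ell)$ be the configuration from
  Lemma~\ref{lem:machine}(b), its data being sets of dead ends of
  $\mathfrak{D}_j$. Define variable-free formulas by
  $$
  W_0 = X, \qquad
  c_i = \bigl(Y \cap \D(W_i \cap O)\bigr) \setminus \D(W_i \cap C), \qquad
  W_{i+1} = W_i \cap \D c_i .
  $$
  Let $\vp_{j,k}$ be the conjunction of $h$ with the following statements:
  \begin{itemize}
  \item $c_0, \ldots, c_\ell$ are cells, and $(c_0,c_\ell)$ is an arc;
  \item for $i \geqslant 1$, the cell $c_i$ follows $c_{i-1}$, has label
    $b_i$, and sees dead ends with exactly the valuations in $d_i$;
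  \item $\mathrm{act}(c_\ell, W_\ell \setminus c_\ell^-)$.
  \end{itemize}
  For fixed $j$, its length is $2^{O(\ell)}$, which is polynomial in $k$.

  A $j$-model satisfying $\vp_{j,k}$ contains the run from the
  configuration, so $k \notin S_j$. Conversely, let $k \notin S_j$. Take
  $\ell+1$ cells, followed by one cell for every step of the run. Give each
  cell $y$ a block $y^- < w < y < y^+$, where $w \in T$ misses $y$. Add a
  world of $H$ and the records required by $\vp_{j,k}$ and (F5). By
  Lemma~\ref{lem:machine}(a), this yields a $j$-model. In it, $c_i$ defines
  the $(i+1)$th cell, so $\vp_{j,k}$ is satisfied. Now apply
  Lemma~\ref{lem:complete}.
\end{proof}

For the upper bound, fix $n$; the constants in the $O$-notation depend on
$n$. Let $\vp$ be an $n$-variable formula of length $s \geqslant 2$. The
\emph{colour} of a high world of a premodel consists of its valuation and
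the set of low worlds that it sees. It determines the kind and the datum.
The number $\kappa$ of colours depends only on $n$. The \emph{type} of a
high world consists of its colour and the set of subformulas of $\vp$ true
at it. A world of $Y$ is \emph{rare} if at most two worlds have its type.
Note that a world that misses no rare world sees every type realized in
$Y$.

\begin{lemma}
  \label{lem:types}
  An $n$-model realizes $O(\log s)$ types.
\end{lemma}

\begin{proof}
  All formulas in this proof are $n$-variable formulas. A formula
  \emph{isolates} a cell $y$ if $y$ is the only world of $Y$ satisfying it.
  The \emph{cost} of $y$ is the least length of such a formula, or $\infty$
  if there is none. A bracket has the cost of its cell, and the other
  worlds of $X$ have cost $\infty$. For $Z \subseteq X$, let $F(Z)$ be the
  set of worlds of $Y$ that lie after some world of $Z$. Let $F(\chi)$ be
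  $F(Z)$, where $Z$ is the set of worlds of $X$ satisfying $\chi$.

  A formula $\chi$ is a Boolean combination of variables and formulas
  $\D\chi_1, \ldots, \D\chi_m$, with $\sum_i |\chi_i| < |\chi|$. By (F1):
  \begin{itemize}
  \item[(i)] two worlds of $Y$ of the same colour agree on $\chi$, unless
    some $F(\chi_i)$ separates them;
  \item[(ii)] two worlds of $X$ of the same colour agree on $\chi$, unless
    one of them is a bracket of a cell isolated by some $\chi_i$.
  \end{itemize}

  Identify a colour $\gamma$ of $X$ with the set of its worlds. Let
  $x^\gamma_1 < x^\gamma_2 < \cdots$ be its first, second, \ldots\ worlds,
  for as long as these exist. Call
  $F^\gamma_i = F(\gamma \setminus \{x^\gamma_1, \ldots, x^\gamma_i\})$ a
  \emph{cut}. Its \emph{price} $p^\gamma_i$ is the total cost of
  $x^\gamma_1, \ldots, x^\gamma_i$; in particular, $p^\gamma_0 = 0$.

  By (ii), the worlds of $\gamma$ satisfying $\chi$ form a set $E$ or a set
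  $\gamma \setminus E$, where $E$ is finite and has total cost less than
  $|\chi|$. Moreover, $F(\gamma \setminus E) = F^\gamma_i$, where $i$ is
  greatest such that $x^\gamma_1, \ldots, x^\gamma_i \in E$. Since final
  segments of $Y$ are nested, we conclude:
  \begin{itemize}
  \item[(iii)] $F(\chi)$ is empty, or is $F(\{x\})$ for a bracket $x$ of
    cost less than $|\chi|$, or is a cut of price less than $|\chi|$.
  \end{itemize}
  A final segment \emph{splits} a convex set $I \subseteq Y$ if it contains
  some, but not all, of $I$.

  \begin{sublemma}
    \label{sub:interval}
    If no cut of price less than $\tau$ splits a convex set
    $I \subseteq Y$, then $I$ contains fewer than $2^\kappa$ cells of cost
    at most $\tau$.
  \end{sublemma}

  \begin{proof}
    We prove the bound $2^q - 1$ by induction on the number $q$ of colours
    in $I$. Suppose that $I$ has a cell of cost at most $\tau$. Let $y$ be
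    a cheapest one, and let $\chi$ be a shortest formula isolating it. By
    (F2), a bracket $x$ such that $F(\{x\})$ splits $I$ belongs to a cell
    of $I$. So, by (iii) and the choice of $y$, no $F(\chi_i)$ splits $I$.
    By (i), $y$ is the only world of its colour in $I$. Apply the inductive
    hypothesis to the parts of $I$ before and after $y$.
  \end{proof}

  \begin{sublemma}
    \label{sub:cuts}
    There are $O(\log s)$ cuts of price less than $s$.
  \end{sublemma}

  \begin{proof}
    Let $m_\gamma$ be the greatest $i$ with $p^\gamma_i < s$. List all the
    worlds $x^\gamma_i$ with $i \leqslant m_\gamma$ in increasing order. It
    suffices to bound the length of this list.

    Put $R = 2^\kappa + 2$. A word of length $R^q$ over $q$ letters has a
    non-empty factor in which every letter that occurs does so at least $R$
    times. Indeed, if some letter occurs fewer than $R$ times, then some
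    factor of length $R^{q-1}$ avoids it, and we use induction. Divide the
    list into consecutive blocks of length $R^\kappa$, and choose such a
    factor, with respect to colours, in every block.

    Consider one factor. Let $\Delta$ be its set of colours, and let $I$ be
    the set of worlds of $Y$ between its first and last members. Each of
    the cuts $F^\gamma_{m_\gamma}$ splits $I$ for at most one block, so
    after discarding at most $\kappa$ blocks we may assume that none does.
    Let $i_\gamma$ be the number of worlds of $\gamma$ listed before the
    factor, and put $\tau = \min_{\gamma \in \Delta} p^\gamma_{i_\gamma}$.
    For $i < m_\gamma$, the cut $F^\gamma_i = F(\{x^\gamma_{i+1}\})$ can
    split $I$ only if $x^\gamma_{i+1}$ is in the factor, and then its price
    is at least $\tau$. Hence Sublemma~\ref{sub:interval} applies to $I$
    and $\tau$.

    For every $\gamma \in \Delta$, the factor contains brackets of colour
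    $\gamma$ of at least $R$ distinct cells. By (F2), at most one of these
    cells lies outside $I$. So at least two of them cost more than $\tau$.
    Thus the least current price over $\Delta$ grows, across the factor,
    from $\tau$ to more than $2\tau+1$. It never decreases along the list
    and stays below $s$. Therefore each of the at most $2^\kappa$ sets
    $\Delta$ arises from at most $\log_2 s$ of the remaining blocks.
  \end{proof}

  The cuts of price less than $s$ divide $Y$ into $O(\log s)$ convex sets.
  By Sublemma~\ref{sub:interval}, there are therefore $O(\log s)$ cells of
  cost at most $s$. By (iii) and (i), $Y$ realizes $O(\log s)$ types, and
  hence has $O(\log s)$ rare worlds.

  The type of a world of $X$ or $H$, or of a record, is determined by its
  colour and the rare worlds it misses. By (F4), each cell follows at most
  one cell and is the target of at most one arc, so only $O(\log s)$ pairs
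  of rare worlds are missed by records. Hence these worlds realize
  $O(\log s)$ types.

  Finally, the type of $w \in T$ is determined by its colour, the rare
  world it misses, if any, and the set of types realized in $X$ after $w$.
  As $w$ increases, this set shrinks and the missed world does not
  decrease. So $T$ also realizes $O(\log s)$ types.
\end{proof}

We next pass to finite premodels.

\begin{lemma}
  \label{lem:select}
  Let $Z$ be a finite set of high worlds of an $n$-model such that:
  \begin{itemize}
  \item[\rm (Z1)] $Z$ contains three worlds of every type, or all of them
    if there are fewer;
  \item[\rm (Z2)] $Z$ contains the brackets of its cells;
  \item[\rm (Z3)] if $u \in Z$ lies in $Y \cup T$ or is a bracket of a cell
    of $Z$, then every type realized in $X$ before (after) $u$ is realized
    in $X \cap Z$ before (after) $u$.
  \end{itemize}
  Then $Z$ and the low worlds induce a premodel in which every world keeps
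  its type and the same worlds are rare. A finite set satisfying {\rm (Z1)}
  and {\rm (Z2)} can be made to satisfy {\rm (Z3)} by adding at most two
  worlds of $X$ of each type.
\end{lemma}

\begin{proof}
  Conditions (F1)--(F4) are inherited, by (Z1) and (Z2). By (Z1) and (Z3),
  every world of $Z$ sees the same types inside $Z$ as in the whole model.
  Induction on subformulas shows that types are preserved. For the last
  claim, take the least $u$ as in (Z3) that has a given type before it, and
  add a world of that type before $u$. Do the same for ``after''.
\end{proof}

In a finite premodel, the \emph{window} of $y \in Y$ consists of the worlds
of $Y$ in the interval $[c,y]$, where $c$ is the source of the last arc
with target at most $y$. If there is no such arc, the window consists of
all the worlds of $Y$ up to $y$. The \emph{width} of the premodel is the
greatest size of a window.

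A \emph{certificate} for $\vp$ is a finite premodel satisfying $\vp$ in
which, whenever the premises of (F5) hold for an arc $(c,t)$, either the
conclusion holds or $t$ is \emph{free}. The latter means the following.
\begin{itemize}
\item[(R1)] There are cells $c = c_0 < \cdots < c_\ell = t$, none of them
  rare, such that each $c_i$ with $i \geqslant 1$ follows $c_{i-1}$.
\item[(R2)] No record misses both a world $\leqslant t$ and a world $> t$,
  and $t^+$ is the first world of $X$ after $t$.
\item[(R3)] The same types are realized in $X$ before $c$ as up to and
  including $t^+$. The same types are realized in $X$ after $c$ as after
  $t^+$.
\item[(R4)] For every kind in $\Gamma$, some record of that kind misses no
  rare world.
\item[(R5)] The machine does not fail from the configuration given by
  $c_1, \ldots, c_\ell$.
\end{itemize}

\begin{lemma}
  \label{lem:cert-sound}
  If $\vp$ has a certificate, then it is $L$-consistent.
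\end{lemma}

\begin{proof}
  For every free $t$ at which the conclusion of (F5) fails, we write the
  run from (R5), finite or infinite, immediately after $t^+$. Each step
  contributes a block $y^- < w < y < y^+$, where $w \in T$ misses the new
  cell $y$. It also contributes a record giving $y$ its label, a record for
  the arc with target $y$, and, for every kind in $\Gamma$, a record
  missing only $y$.

  Every new world takes its colour from an old world, its \emph{original}.
  The original of $y$ is the cell $c_i$ from which its datum has been
  copied. The originals of $y^-$, $w$, and $y^+$ are $t^-$, a world of $T$
  making $t$ active, and $t^+$. For the records, use those given by (R4)
  and a record for $(c,t)$. An old world is its own original.

  By (R2), no block is inserted between the brackets of an old cell, or
  between two worlds missed by an old record. Old arcs with target at most
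  $t$ have source at most $c$, and those with a later target have their
  source after the inserted blocks. Together with
  Lemma~\ref{lem:machine}(a) and (R5), this gives (F1)--(F4). Condition
  (F5) holds at $t$ and at the new cells by construction, and the other
  instances are unaffected. So we have an $n$-model.

  Assign to every world the type of its original. We claim that every high
  world sees the same assigned types as its original did. New worlds of $Y$
  have non-rare originals, and neither a new world nor its original misses
  a rare world. This settles the claim for the types of $Y$.

  The new worlds of $X$ have the types of $t^-$ and $t^+$. These types
  occur up to $t^+$ and, by (R3), also after $t^+$. So no old world sees an
  additional type. A new world of $Y$ sees the types realized in $X$ up to
  $t^+$, and a new world of $T$ sees those realized after $t^+$. Their
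  originals lie between $c$ and $t^+$, and so saw the same types, by (R3).
  Worlds of the remaining kinds are seen by all high worlds. This proves
  the claim.

  By induction on subformulas, the assigned types are the true ones. Hence
  $\vp$ is satisfied, and Lemma~\ref{lem:complete} applies.
\end{proof}

\begin{lemma}
  \label{lem:cert-complete}
  If an $n$-model $\M$ satisfies $\vp$, then $\vp$ has a certificate of
  width $O(\log s)$ induced by a set satisfying {\rm (Z1)--(Z3)}.
\end{lemma}

\begin{proof}
  Select worlds as required by (Z1). Add the first and the last world of
  each type realized in $X$, where these exist. Then add the worlds of $Y$
  missed by the selected records, and the brackets of the selected cells.
  Call these worlds \emph{seeds}. By Lemma~\ref{lem:types}, their number
  $B$ is $O(\log s)$.

  Now repeat the following \emph{step}, at most once for each $t$. Suppose
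  that the premises of (F5) hold in $\M$ for an arc $(c,t)$ and are
  witnessed by selected worlds. Let $t'$ be the cell that (F5) provides. If
  the interval $[c,t']$ of $X \cup Y \cup T$ contains a seed, charge the
  step to that seed. Then select $t'$, its brackets, and worlds witnessing
  the conclusion. We call $c$ the source of the step.

  At most two steps have a given source $c$, and at most one of them is a
  stay. Indeed, consider the one with the least $t$. If it is a move, then
  $(c',t')$ is an arc of $\M$, and (F4) excludes the source $c$ from then
  on. If it is a stay, then, by Lemma~\ref{lem:machine}(a), (F5) applies in
  $\M$ at $t'$ as a move, and the same argument applies.

  At most two stays are charged to a given seed. Otherwise, there are
  three, with sources $c_1 < c_2 < c_3$, and $c_3 \leqslant t_1'$, where
  $t_1'$ is the cell provided by the first. The cells following $c_1$ and
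  $c_2$ are labelled by markers, and both lie in $(c_1,t_1']$. Since
  $(c_1,t_1')$ is an arc, this contradicts (F4).

  Consider the windows formed by the selected worlds at any stage. Passing
  from one world of $Y$ to the next enlarges the window by at most one. It
  does not enlarge it at all if the next world was provided by a move.
  Hence the width is at most $3B$. Among the steps charged to a given seed,
  take the one with the least $t$. The sources of all these steps lie in
  its interval $[c,t']$, which contains at most $3B+1$ selected cells. So
  each seed is charged for boundedly many steps, and the process
  terminates.

  Call $t$ \emph{omitted} if the premises are witnessed by selected worlds
  but $[c,t']$ contains no seed. Then every selected world of $Y$ in
  $[c,t]$ was provided by a step, and so follows a selected cell.
  Descending from $t$ to $c$, we obtain cells
  $c = c_0 < \cdots < c_\ell = t$, each but the first provided by a step at
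  its predecessor. By (F5), the only worlds of $X$ in $[c,t']$ are brackets
  of these cells and of $t'$. The cell $t'$ is not selected, since only a
  step at $t$ could provide it.

  We finish by adding worlds of $X$. First, whenever a selected $w \in T$
  misses a selected cell $u$, and some world of $X$ lies between them, add
  one such world. Second, add worlds to secure (Z3). None is needed for
  ``before'' if the type has a first world, since that world is a seed.
  Otherwise, we may choose the new world before any given finite set of
  worlds of its type. The case of ``after'' is symmetric. Thus neither
  addition need use a world between an omitted $t$ and its $t'$.

  By Lemma~\ref{lem:select}, we obtain a premodel satisfying $\vp$, of
  width at most $3B$. By the first addition, a world of $T$ makes a cell
  active in it only if it does so in $\M$. Hence (F5) can fail only at an
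  omitted $t$, and it remains to show that such a $t$ is free.

  Condition (R1) holds because rare worlds are seeds. For (R4), use the
  records selected together with $t$. They miss only $t$ and possibly one
  of $c_{\ell-1}$ and $t'$, none of which is rare. Condition (R5) holds
  because $\M$ contains the run. The interval $[c,t']$ contains finitely
  many worlds of $X$, and neither the first nor the last of any type. So
  (R3) holds in $\M$ and, by (Z3), in the premodel.

  As for (R2), $t^+$ is the only selected world of $X$ between $t$ and
  $t'$. No selected cell follows $t$. Suppose that the premodel has an arc
  $(u,v)$ with $u \leqslant t < v$, and take $v$ least. By (F4),
  $c \leqslant u$, so $u$ is not a seed. Hence the record for this arc is
  not a seed either, and was selected by a step at the predecessor $v_0$ of
  $v$. As $t$ is omitted, $t < v_0$. The arc in the premises of that step
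  has source at most $u$ and target $v_0$, contradicting the choice of $v$.
\end{proof}

A certificate may have more than $O(\log s)$ worlds, so we cannot try all
of them. Instead, we search for one from left to right.

\begin{lemma}
  \label{lem:upper}
  The fragment $L(n)$ is decidable in polynomial time with the oracle
  $U_n$, by an algorithm that can be computed from $n$.
\end{lemma}

\begin{proof}
  We decide whether $\vp$ is $L$-consistent. Satisfiability in
  $\mathfrak{D}_n$ is checked directly, so we look for certificates
  satisfying $\vp$ at a high world.

  The \emph{profile} of a premodel consists of the set of its types and the
  sequence of the types of its rare worlds, in increasing order. By
  Lemmas~\ref{lem:types} and~\ref{lem:select}, the profile of an $n$-model
  is also the profile of a premodel with $O(\log s)$ high worlds. After
  identifying records that have the same colour and miss the same worlds,
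  such a premodel is described by $O(\log s)$ bits:
  \begin{itemize}
  \item the colours of the worlds of $X \cup Y \cup T$, in increasing
    order;
  \item which worlds of $X \cup T$ miss a cell, the cell being determined
    by (F2);
  \item for each $y \in Y$, the colours of the records missing only $y$,
    and of those missing $y$ and an earlier world;
  \item the colours of $H$ and of the records that miss nothing;
  \item the map from the targets of arcs to their sources. This map is
    monotone, so it is determined by its domain, its image, and the targets
    at which it changes value.
  \end{itemize}
  Hence we can list, in polynomial time, a family of profiles that includes
  those of all $n$-models.

  For each listed profile with $\vp$ in one of its types, we search for a
  certificate with that profile and with width within the bound of
  Lemma~\ref{lem:cert-complete}. We guess its worlds in increasing order,
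  each with a type from the profile. A record is guessed together with the
  last world it misses. Worlds of $H$, and records missing nothing, come
  first. We store only the following:
  \begin{itemize}
  \item for each type, how often it has occurred, counting up to three;
  \item the set of types of $X$ that are still to occur, which is guessed,
    updated, and required to be empty at the end;
  \item the number of rare worlds before the current window;
  \item for each world in the window, its colour and label, and whether it
    is a cell, is rare, follows its predecessor, and may still be missed by
    a later record;
  \item for each world in the window, whether the set of past or of future
    types of $X$ has changed since the preceding world of $Y$;
  \item a bounded number of bits for (R4) and for the obligations that
    (F2), (F5), (R2), and (R3) place on the worlds next to the current one.
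  \end{itemize}
  This takes $O(\log s)$ bits. By (F4), the source of any new arc lies in
  the stored window. So the stored information suffices to check
  (F1)--(F4), and, for each instance of (F5), either its conclusion or
  (R1)--(R5). By Lemma~\ref{lem:machine}(c), checking (R5) takes polynomial
  time with the oracle $U_n$.

  The stored information and the profile also determine which guessed types
  the current world sees. We check that its own guessed type is the one
  that these types and its colour dictate. At the end, we check that the
  guessed types agree with the profile. By induction on subformulas, the
  guessed types are then the true ones.

  The search is thus a reachability problem in a graph with $2^{O(\log s)}$
  vertices whose edges can be tested in polynomial time with the oracle.
  Lemmas~\ref{lem:complete}, \ref{lem:cert-sound},
  and~\ref{lem:cert-complete} show that it succeeds for some profile
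  exactly when required. All the constants used are computable from $n$.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Let $S_0, S_1, \ldots$ be a uniformly r.e.\ sequence of sets of natural
  numbers. From its index, one can compute finitely many axioms of a Kripke
  complete normal modal logic $L$ such that:
  \begin{itemize}
  \item[\rm (a)] for every $n \geqslant 0$, the fragment $L(n)$ is
    polynomial-time Turing equivalent to
    $U_n = \{1^j 0 1^k : j \leqslant n,\ k \in S_j\}$;
  \item[\rm (b)] $L$ is Turing equivalent to $U = \bigcup_n U_n$.
  \end{itemize}
\end{theorem}

\begin{proof}
  Kripke completeness is Lemma~\ref{lem:complete}. Parts (a) and (b) follow
  from Lemmas~\ref{lem:lower} and~\ref{lem:upper}, both of which are
  uniform in the number of variables.
\end{proof}

\begin{corollary}
  Every r.e.\ Turing degree contains a finitely axiomatizable, Kripke
  complete logic all of whose finite-variable fragments are in {\rm P}.
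\end{corollary}

\begin{proof}
  For an r.e.\ set $E$, let $S_j = \mathbb{N}$ if $j \in E$, and
  $S_j = \emptyset$ otherwise. Every $U_n$ is regular, and $U$ is Turing
  equivalent to $E$.
\end{proof}

\begin{corollary}
  For every $n$, there is a finitely axiomatizable logic $L$ such that
  $L(n)$ is in {\rm P} and $L(n+1)$ is undecidable. There is also a
  decidable, finitely axiomatizable logic $L$ such that $L(0)$ is in
  {\rm P} and no $L(n+1)$ is polynomial-time Turing reducible to $L(n)$. No
  finite-variable fragment of these logics is {\rm NP}-hard, unless the
  polynomial hierarchy collapses.
\end{corollary}

\begin{proof}
  For the first claim, let $S_{n+1}$ be undecidable and the other sets be
  empty. For the second, let $S_0 = \emptyset$. Define $S_{n+1}$,
  recursively and uniformly in $n$, by diagonalizing on unary inputs
  against the clocked polynomial-time machines with the oracle $U_n$.
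  Finally, every $U_n$ is sparse, and an NP-hard sparse set collapses the
  polynomial hierarchy~\cite{KL80}.
\end{proof}

\begin{corollary}
  \label{cor:index}
  The set of formulas $\vp$ such that every finite-variable fragment of
  ${\bf K} \oplus \vp$ is in {\rm P} is $\Pi^0_4$-complete.
\end{corollary}

\begin{proof}
  The condition says that for every $n$ there is a clocked polynomial-time
  machine that agrees with an r.e.\ set on every input. This is a $\Pi^0_4$
  condition.

  For hardness, consider a predicate $\forall j\, P(e,j)$ with
  $P \in \Sigma^0_3$. By a theorem of Rogers~\cite[Section~IV.3]{Soare87},
  there are uniformly r.e.\ sets $S_{e,j}$ such that $S_{e,j}$ is cofinite
  if $P(e,j)$ holds, and is undecidable otherwise. Apply
  Theorem~\ref{thm:main} to $S_{e,0}, S_{e,1}, \ldots$, and take the
  conjunction of the axioms.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

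We have seen that a finitely axiomatizable logic can resemble {\bf S5} in
having only tractable finite-variable fragments, and yet be undecidable.
Its fragments can also grow strictly harder with every additional variable,
or pass from polynomial time to undecidability at any prescribed number of
variables.

Corollary~\ref{cor:index} limits the possible answers to the question
raised in~\cite{RS19}. For modal calculi in general, no criterion of lower
arithmetical complexity than $\Pi^0_4$ can separate the logics with
tractable fragments from the others. This rules out every decidable or
r.e.\ criterion, as well as local tabularity, which is a $\Pi^0_2$
condition.

Our frames are neither symmetric nor transitive, and we make no claim about
the extensions of {\bf KB} or {\bf K4}. The upper bound also depends on
treating formulas as strings: if subformulas could be shared, the formulas
$c_i$ in the proof of Lemma~\ref{lem:lower} would have size linear in $i$,
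and Lemma~\ref{lem:types} would fail. It would be interesting to know
whether some undecidable superintuitionistic calculus has only tractable
finite-variable fragments.

\end{document}
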